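\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{A Lyapunov Function for 802.11e Service Differentiation:
Two-Class Mean Field Decoupling at Every Load and AIFS with Unlimited Retries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed point analyses of 802.11e assume that the backoff processes of different nodes are independent in the stationary regime. For large populations this is justified when the mean field ordinary differential equation (ODE) is globally stable. Cho, Le Boudec and Jiang derived the ODE for contention window and AIFS differentiation and left its stability open. We study it for saturated nodes with geometric backoff times, a maximum contention window and no retry limit. We construct a Lyapunov function and prove that two classes using binary exponential backoff are globally stable at every load, for all window sizes and every AIFS difference. More generally, any number of classes whose attempt rates are decreasing and convex in the backoff stage are globally stable if their AIFS values differ by at most one slot, or if they share one AIFS value and compete with a single binary exponential class of higher priority. For convex rates and an arbitrary set of AIFS values, we prove that the unique equilibrium is locally exponentially stable. In the globally stable cases, convergence persists under all sufficiently large retry limits.
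\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{ireless} LANs carry several kinds of traffic on one channel. The enhanced distributed channel access (EDCA) of 802.11e separates them by giving each class its own contention windows (CW) and its own arbitration interframe space (AIFS). The performance of such a network is usually computed from a fixed point equation (FPE) that goes back to Bianchi \cite{Bianchi} and was generalized in \cite{Kumar,Ramaiyan}. The FPE rests on the \emph{decoupling assumption}: nodes back off independently, and each class sees a constant collision probability.

When the population $N$ grows and attempt probabilities scale as $q_k/N$ in backoff stage $k$, the stage distribution follows an ODE whose equilibria are the solutions of the FPE. Decoupling holds in the stationary regime if all trajectories converge to one equilibrium \cite{BL08,BL11}. For a single class, this was proved by Sharma {\it et al.} \cite{Sharma} for two stages, by Bordenave {\it et al.} \cite{BMP} for infinitely many doubling stages with $q_0<\ln2$, and by Cho, Le Boudec and Jiang \cite{CLJ} for finitely many stages with $q_k\le1$.

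The last work also derived the ODE of two classes with different AIFS values. It showed that heterogeneous networks need a proof of stability, by exhibiting two classes that oscillate around a unique fixed point. Its comparison argument does not survive the coupling between classes. The authors conjectured that $q_k\le1$ still suffices, and suggested that a Lyapunov function of unknown form would prove it. We know of no published global stability theorem for this ODE. Moreover, the bound $q_k\le1$ is restrictive: with an initial window of $16$ slots it allows about eight nodes. The question for a user of the FPE is therefore the following.

\smallskip
\noindent{\slshape ``Does decoupling survive CW and AIFS differentiation under exponential backoff, however heavy the load?''}
\smallskip

We answer it for saturated nodes with geometric backoff times which, as in \cite{Bianchi}, keep their largest window until they succeed. Suppose that the attempt rates of each class are decreasing and convex in the stage, as they are under exponential and polynomial backoff. Without any bound on the rates, the ODE is \textbf{globally stable} in each of the following cases (Theorem~\ref{th:global}).
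\begin{itemize}
\item There are any number of classes, and their AIFS values differ by at most one slot.
\item One class at least doubles its window from stage to stage, and any number of other classes share a larger AIFS, the difference being \emph{arbitrary}.
\item The AIFS values are arbitrary, and every class has at most two window sizes.
\end{itemize}
The second case contains every two-class network with binary exponential backoff. For all remaining AIFS configurations we prove local exponential stability (Theorem~\ref{th:local}), which rules out an unstable equilibrium such as the one in \cite{CLJ}.

The proof separates the nodes from the channel. For each trial collision probability $g$, we compare the state of a class with its equilibrium at $g$ and obtain a finite sequence, the \emph{profile}. Whatever the other classes do, the total rise of the profile cannot grow while the true collision probability is below $g$, and its total fall cannot grow while it is above $g$. Integrating over $g$ gives a Lyapunov function whenever the channel derives from a potential. An AIFS difference of one slot turns out to have an exact potential. A larger difference has one after the variation of the high-priority profile is weighted, and window doubling leaves enough slack to absorb the weights.

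Several ideas are borrowed. The input--output property behind the argument is the counterclockwise property of Angeli \cite{Angeli}, whose linear form is the negative imaginary property \cite{LP}. Comparing a solution with every constant state is the device of Kruzhkov \cite{Kruzhkov}, and potentials for fixed point approximations are familiar from loss networks \cite{Kelly}. Our contribution is the variation inequality for backoff and the potentials for AIFS.

Two limits of scope should be noted. First, we do not settle the conjecture of \cite{CLJ} as stated. It concerns arbitrary rates below one and a finite retry limit, whereas we treat convex rates of any size, and retry limits only when they are large (Corollary~\ref{cor:retry}). Second, the results are asymptotic. Decoupling can be inaccurate for few nodes with small windows \cite{BK}, and for unscaled parameters with unboundedly many stages \cite{CMB}.

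Section~\ref{sec:model} presents the model and its equilibrium. Section~\ref{sec:lyap} constructs the Lyapunov function, and Section~\ref{sec:aifs} applies it to service differentiation. Examples and an open problem follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{The Mean Field Model Revisited}\label{sec:model}

\subsection{Model Description}

We consider $N$ saturated nodes in a single cell with an error-free channel, observed in backoff time-slots. There are finitely many classes. Class $c$ has a limiting fraction $\sigma_c>0$ of the nodes, an integer AIFS offset $\Delta_c\ge0$, and scaled attempt rates
\[
q^c_0>q^c_1>\cdots>q^c_{K_c}>0 .
\]
Offsets are normalized so that $\min_c\Delta_c=0$. The \emph{index} of a slot is the number of idle slots since the last transmission. Indices from $\max_c\Delta_c$ on behave alike and may be merged, so the Markov chain below is finite.

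In a slot of index at least $\Delta_c$, a class-$c$ node in stage $k$ attempts with probability $q_k^c/N$. After a success it moves to stage $0$, and after a collision to stage $\min(k+1,K_c)$. This is the model of \cite[Section IV]{CLJ} with any number of classes, except that there a collision in the last stage discards the packet and leads to stage $0$.

\subsection{The Mean Field ODE}

Let $\phi^c_k$ be the fraction of all nodes that are in class $c$ and stage $k$. The state $\phi$ lies in the compact set $\cS=\{\phi\ge0:\sum_k\phi_k^c=\sigma_c\ \forall c\}$. Put
\[
Y^c_k=\sum_{l\ge k}q^c_l\phi^c_l,\qquad x_c=Y^c_0,\qquad
X_i=\sum_{c:\,\Delta_c\le i}x_c .
\]
Thus $x_c>0$ is the attempt rate of class $c$, and $X_i$ is the load in a slot of index $i$. Define
\[
S_i=\exp\Big(-\sum_{m<i}X_m\Big),\qquad
T_i=\frac1{S_i}\sum_{m\ge i}S_m,
\qquad\text{so that}\qquad T_i=1+\e^{-X_i}T_{i+1}.
\]
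For frozen $\phi$, a slot has index $i$ with probability $S_i/T_0$. The fraction of slots open to class $c$ and its collision probability are therefore
\begin{equation}\label{eq:channel}
\pi_c(x)=\frac{S_{\Delta_c}T_{\Delta_c}}{T_0},\qquad
\gamma_c(x)=\frac1{T_{\Delta_c}} .
\end{equation}
Nodes enter the stages $\{k,\dots,K_c\}$ at rate $\pi_c\gamma_c(Y^c_{k-1}-Y^c_k)$ and leave them at rate $\pi_c(1-\gamma_c)Y^c_k$. The ODE is
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\sum_{l\ge k}\phi_l^c
=\pi_c(x)\big(\gamma_c(x)Y^c_{k-1}-Y^c_k\big),\qquad 1\le k\le K_c .
\end{equation}

We use two known facts about the occupancy measure $\Phi^N$ of the $N$-node chain. If $\Phi^N(0)\to\phi(0)$, then $\Phi^N(\lfloor Nt\rfloor)\to\phi(t)$ in probability for every $t$, whatever the initial slot index. This is \cite[Theorems 1 and 2]{BL08} with the slot index as the fast resource, as applied in \cite{CLJ}. As a consequence, every weak limit of stationary laws of $\Phi^N$ is invariant under \eqref{eq:ode} \cite{BL08,BL11}.

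\subsection{Equilibrium Points}

We omit the class index when only one class is involved. Put $b_k=1/q_k$, $b_{-1}=0$ and
\[
\zeta_j(g)=\sum_{i=0}^j(b_i-b_{i-1})g^i,\qquad 0<g<1 .
\]
At an equilibrium $Y_k=\gamma^kx$, and in every state $\sigma=\sum_k(b_k-b_{k-1})Y_k$. Equilibria thus correspond one-to-one to solutions of
\begin{equation}\label{eq:fpe}
x_c=\frac{\sigma_c}{\zeta^c_{K_c}(\gamma_c(x))}\qquad\text{for all }c .
\end{equation}
For $q_k=q_0/2^k$ we have $\zeta_K(g)=b_0\big(1+g\sum_{i<K}(2g)^i\big)$, which gives Bianchi's formula. Uniqueness under AIFS was studied in \cite{Ramaiyan,CLJ}. We derive it from an identity that is needed later.

\begin{lem}[Monotonicity of the Channel]\label{lem:channel}
Let $x$ and $x^*$ be positive vectors, and mark by a star the quantities evaluated at $x^*$. Then
\begin{align}
\pi_c\,\frac{\gamma_c-\gamma_c^*}{\gamma_c^*}
&=\frac1{T_0}\sum_{i\ge\Delta_c}S_iT^*_{i+1}\big(\e^{-X_i^*}-\e^{-X_i}\big),\label{eq:id1}\\
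\sum_c\pi_c(x_c-x_c^*)\frac{\gamma_c-\gamma_c^*}{\gamma_c^*}
&=\frac1{T_0}\sum_{i\ge0}S_iT^*_{i+1}(X_i-X_i^*)\big(\e^{-X_i^*}-\e^{-X_i}\big)\ge0 .\label{eq:id2}
\end{align}
The ODE \eqref{eq:ode} has exactly one equilibrium $\phi^*$.
\end{lem}
\begin{IEEEproof}
Let $E_i=S_i(T_i^*-T_i)$. The left side of \eqref{eq:id1} is $E_{\Delta_c}/T_0$. The recursion for $T_i$ gives $E_i-E_{i+1}=S_iT^*_{i+1}(\e^{-X_i^*}-\e^{-X_i})$, and $E_i\to0$. This proves \eqref{eq:id1}. Multiplying by $x_c-x_c^*$ and summing over $c$ proves \eqref{eq:id2}.

Brouwer's theorem on $\prod_c[\sigma_cq^c_{K_c},\sigma_cq^c_0]$ gives a solution of \eqref{eq:fpe}. If $x$ and $x^*$ are solutions, every term on the left of \eqref{eq:id2} is nonpositive, because $\zeta_K$ is nondecreasing. Hence $X_i=X_i^*$ for all $i$. So $\gamma_c=\gamma_c^*$ for all $c$, and $x=x^*$.
\end{IEEEproof}

\section{A Lyapunov Function for Heterogeneous Backoff}\label{sec:lyap}

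Write $d_k=q_{k-1}-q_k$, with $q_{K+1}=q_K$ and so $d_{K+1}=0$. We use two conditions on a class:
\begin{gather}
d_1\ge d_2\ge\cdots\ge d_K>0,\tag{CONV}\label{eq:conv}\\
q_k\le q_{k-1}/2\quad\text{for }1\le k\le K.\tag{DOUB}\label{eq:doub}
\end{gather}
The convexity condition \eqref{eq:conv} holds for $q_k=q_0/m^k$ with $m>1$, and for $q_k=q_0/(1+k)^a$ with $a>0$. The doubling condition \eqref{eq:doub} implies \eqref{eq:conv}, since it gives $d_k\ge q_k\ge d_{k+1}$. Both are vacuous for $K=0$. Neither is affected by multiplying all rates by a constant, so neither restricts the load.

\subsection{One Class under an Arbitrary Collision Process}

Consider one class obeying \eqref{eq:ode} with arbitrary continuous functions $\gamma(t)\in[0,1]$ and $\pi(t)>0$. Fix a level $g\in(0,1)$ and write $\zeta_j=\zeta_j(g)$. The \emph{profile} at level $g$ is the positive sequence
\begin{equation}\label{eq:profile}
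u_j=\frac1{\zeta_j}\sum_{k=0}^K\min(1,b_jq_k)\,\phi_k
=\frac1{\zeta_j}\sum_{i=0}^j(b_i-b_{i-1})Y_i,\qquad 0\le j\le K .
\end{equation}
It starts at the actual attempt rate $u_0=x$. It ends at the constant $u_K=\sigma/\zeta_K(g)$, the rate that Bianchi's formula assigns to $g$.

Let $n_j=u_j-u_{j-1}$ and $\lambda_j=\zeta_{j-1}/((b_j-b_{j-1})g^j)$ for $j\ge1$, and let $n_0=\lambda_0=0$. Taking differences of $\zeta_ju_j$ in \eqref{eq:profile} yields
\begin{equation}\label{eq:Y}
Y_k=g^k(u_k+\lambda_kn_k),\qquad
Y_k-gY_{k-1}=g^k\big((1+\lambda_k)n_k-\lambda_{k-1}n_{k-1}\big).
\end{equation}
So the profile is flat exactly when the class is in equilibrium for the collision probability $g$.

Put $w_j=b_j/\zeta_j$. Since $\zeta_ju_j=\sigma-b_j\sum_{k>j}d_k\sum_{l\ge k}\phi_l$, the ODE gives
\begin{equation}\label{eq:v}
\dot u_j=\pi\,v_j(\gamma),\qquad
v_j(\gamma)=w_j\sum_{k=j+1}^Kd_k(Y_k-\gamma Y_{k-1})=r_j-\gamma p_j,
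\end{equation}
where, after exchanging the order of summation,
\begin{equation}\label{eq:rp}
r_j=\frac1{\zeta_j}\sum_{l=0}^Kq_l\phi_l\,(1-b_jq_l)_+,\qquad
p_j=\frac1{\zeta_j}\sum_{l=0}^Kq_l\phi_l\,(1-b_jq_{l+1})_+ .
\end{equation}
With $D_k=d_kg^k$, substituting \eqref{eq:Y} into \eqref{eq:v} gives
\begin{equation}\label{eq:frozen}
v_j(g)=w_j\Big(\sum_{k>j}\rho_kn_k-D_{j+1}\lambda_jn_j\Big),\qquad
\rho_k=D_k+(D_k-D_{k+1})\lambda_k .
\end{equation}
Under \eqref{eq:conv}, $\rho_k>0$ for $1\le k\le K$. Finally, $\zeta_j\ge b_jg^j$, so for $j<K$ and $m=b_{j+1}/b_j>1$,
\begin{equation}\label{eq:w}
\frac{w_{j+1}}{w_j}\ge\frac m{1+(m-1)g}>1,
\qquad\text{and}\qquad
\frac{w_{j+1}}{w_j}\ge\frac2{1+g}\quad\text{under \eqref{eq:doub}.}
\end{equation}

Call a continuous weight $f:\mathbb R\to(0,\infty)$ \emph{admissible at level $g$} if it is constant, or if the class satisfies \eqref{eq:doub} and
\begin{equation}\label{eq:adm}
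\sup f\le\frac2{1+g}\,\inf f .
\end{equation}
The weighted rise and fall of the profile are
\[
W^\pm=\sum_{j=1}^K\Big(\pm\int_{u_{j-1}}^{u_j}f(s)\ud s\Big)_+ .
\]

\begin{lem}[Convexity Implies Decreasing Variation]\label{lem:var}
Assume \eqref{eq:conv} and let $f$ be admissible at level $g$. Then, for almost every $t$,
\begin{equation}\label{eq:diss}
\dot W^++1_{\{\gamma>g\}}f(x)\,\dot x=-\pi\,\cD(\phi,\gamma,g),
\end{equation}
where $\cD$, defined in \eqref{eq:D} below, is nonnegative. It is positive if $(g-\gamma)n_j>0$ for some $j$.
\end{lem}
\begin{IEEEproof}
Put $\varepsilon=1$ if $\gamma\le g$ and $\varepsilon=-1$ otherwise, and let $\theta_j=f(u_j)$. A \emph{run} is a maximal set $\{\alpha+1,\dots,\beta\}$ of consecutive indices $j$ with $\varepsilon n_j>0$. The endpoints of the runs satisfy $\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots$.

We have $W^--W^+=\int_{u_K}^xf$, and $u_K$ is constant. So the left side of \eqref{eq:diss} is $\dot W^+$ when $\varepsilon=1$ and $\dot W^-$ when $\varepsilon=-1$. The positive part of a $C^1$ function $y(t)$ has derivative $1_{\{y>0\}}\dot y$ almost everywhere. Telescoping over each run therefore gives \eqref{eq:diss} with
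\begin{equation}\label{eq:D}
\cD=-\varepsilon\sum_{\text{runs}}\big(\theta_\beta v_\beta(\gamma)-\theta_\alpha v_\alpha(\gamma)\big).
\end{equation}
It remains to determine the sign.

\smallskip\noindent\emph{Step 1.} We claim that
\begin{equation}\label{eq:step1}
\varepsilon\sum_{\text{runs}}\big(\theta_\beta v_\beta(g)-\theta_\alpha v_\alpha(g)\big)\le0 .
\end{equation}
Insert \eqref{eq:frozen}. The terms $D_{j+1}\lambda_jn_j$ contribute a nonpositive amount, because $\varepsilon n_\beta>0\ge\varepsilon n_\alpha$. The other terms add up to
\[
\sum_{k=1}^K\rho_k\,\varepsilon n_k\,\Theta_k,\qquad
\Theta_k=\sum_{\beta_i<k}\theta_{\beta_i}w_{\beta_i}-\sum_{\alpha_i<k}\theta_{\alpha_i}w_{\alpha_i}.
\]
By \eqref{eq:w} and admissibility, the positive sequence $\theta_jw_j$ is nondecreasing. If $k$ lies in a run, pairing $\beta_i$ with $\alpha_{i+1}$ shows that $\Theta_k\le0$, while $\varepsilon n_k>0$. Otherwise, pairing $\beta_i$ with $\alpha_i$ shows that $\Theta_k\ge0$, while $\varepsilon n_k\le0$. This proves \eqref{eq:step1}.

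\smallskip\noindent\emph{Step 2.} We claim that every run satisfies
\begin{equation}\label{eq:step2}
\theta_\beta r_\beta<\theta_\alpha r_\alpha\quad\text{if }\varepsilon=1,\qquad\qquad
\theta_\beta p_\beta<\theta_\alpha p_\alpha\quad\text{if }\varepsilon=-1 .
\end{equation}
If $\varepsilon=1$, then $Y_\beta>0$ by \eqref{eq:Y}, so $r_\alpha\ge w_\alpha d_\beta Y_\beta>0$. If $\varepsilon=-1$, then $n_\alpha\ge0$ gives $Y_\alpha>0$, so $p_\alpha\ge w_\alpha d_{\alpha+1}Y_\alpha>0$. By \eqref{eq:rp}, $\zeta_jr_j$ and $\zeta_jp_j$ are nonincreasing in $j$ term by term, while $\zeta_j$ is strictly increasing. This proves \eqref{eq:step2} for constant $f$.

Now assume \eqref{eq:doub} and \eqref{eq:adm}. Call $j<K$ a \emph{peak} if $n_j\ge0\ge n_{j+1}$. At a peak, \eqref{eq:Y} gives $Y_{j+1}\le gY_j$, that is,
\begin{equation}\label{eq:peak}
q_j\phi_j\ge\frac{1-g}g\,Y_{j+1}.
\end{equation}
Let $\varepsilon=1$. If $\beta=K$, then $r_\beta=0$ and there is nothing to prove. Otherwise $\beta$ is a peak. Isolating the term $l=\beta$ in \eqref{eq:rp} gives
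\[
\zeta_\alpha r_\alpha\ge\zeta_\beta r_\beta+\tfrac12q_\beta\phi_\beta,
\qquad\text{and also}\qquad\zeta_\beta r_\beta\le Y_{\beta+1}.
\]
With \eqref{eq:peak}, this yields $r_\alpha\ge\frac{1+g}{2g}r_\beta$. Let $\varepsilon=-1$. Then $\alpha$ is a peak. Isolating the term $l=\alpha$ gives
\[
\zeta_\alpha p_\alpha\ge\zeta_\beta p_\beta+\tfrac12q_\alpha\phi_\alpha,
\qquad\text{and also}\qquad\zeta_\beta p_\beta\le Y_\beta\le Y_{\alpha+1},
\]
so $p_\alpha\ge\frac{1+g}{2g}p_\beta$. Since $\frac{1+g}{2g}>\frac2{1+g}\ge\theta_\beta/\theta_\alpha$, both inequalities in \eqref{eq:step2} follow.

\smallskip\noindent\emph{Step 3.} If $\gamma\le g$, write $v_j(\gamma)=\frac\gamma gv_j(g)+(1-\frac\gamma g)r_j$. If $\gamma>g$, write $v_j(\gamma)=v_j(g)-(\gamma-g)p_j$. By \eqref{eq:step1} we obtain, respectively,
\[
\cD\ge\Big(1-\frac\gamma g\Big)\sum_{\text{runs}}(\theta_\alpha r_\alpha-\theta_\beta r_\beta),
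\qquad\qquad
\cD\ge(\gamma-g)\sum_{\text{runs}}(\theta_\alpha p_\alpha-\theta_\beta p_\beta).
\]
By \eqref{eq:step2}, both bounds are nonnegative. They are positive when $\gamma\ne g$ and a run exists.
\end{IEEEproof}

\subsection{Coupling the Classes}

In this subsection $\gamma_c(x)\in(0,1)$ and $\pi_c(x)>0$ may be any smooth functions on the positive orthant. Fix an interval $I=[g_0,g_1]\subset(0,1)$ whose interior contains all values that the $\gamma_c$ take on $\cS$.

We say that the channel \emph{has a potential} if there are continuous functions $f_c:I\times\mathbb R\to(0,\infty)$, with $f_c(g,\cdot)$ admissible for class $c$ at level $g$, and a $C^1$ function $U$ such that
\begin{equation}
\frac{\partial U}{\partial x_c}(x)=\int_{g_0}^{\gamma_c(x)}f_c(g,x_c)\ud g
\qquad\text{for all $c$ and all states in $\cS$.}\tag{POT}\label{eq:pot}
\end{equation}
Let $W^+_{c,g}$ be the rise of the profile of class $c$ at level $g$, with weight $f_c(g,\cdot)$.

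\begin{theorem}[Lyapunov Function]\label{th:lyap}
If every class satisfies \eqref{eq:conv} and the channel has a potential, then
\begin{equation}\label{eq:V}
V(\phi)=U(x)+\sum_c\int_IW^+_{c,g}(\phi^c)\ud g
\end{equation}
is continuous on $\cS$ and strictly decreasing along every nonconstant solution of \eqref{eq:ode}. Every limit point of a solution is an equilibrium.
\end{theorem}
\begin{IEEEproof}
Continuity is clear. Integrate \eqref{eq:diss} over $t\in[t_1,t_2]$ and $g\in I$, and sum over $c$. All integrands are bounded and measurable, so Fubini's theorem applies. By \eqref{eq:pot}, the terms containing $\dot x_c$ add up to the increment of $U$. Hence
\[
V(\phi(t_2))-V(\phi(t_1))=-\int_{t_1}^{t_2}\sum_c\pi_c\int_I\cD_c(\phi^c,\gamma_c,g)\ud g\ud t .
\]
Suppose that $\phi(t)$ is not an equilibrium. By \eqref{eq:Y}, some class $c$ has $n_j\ne0$ at the level $g=\gamma_c$ for some $j$. As $n_j$ is continuous in $g$, we have $(g-\gamma_c)n_j>0$ on an interval of levels on one side of $\gamma_c$. The inner integral for this class is then positive by Lemma~\ref{lem:var}. A nonconstant solution never meets an equilibrium, so $V$ strictly decreases along it.

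Finally, $V$ is constant on the set of limit points of a solution. That set is invariant, so it consists of equilibria.
\end{IEEEproof}

\begin{remark}\label{rem:exact}
Suppose that there are $C^1$ functions $h_c$ and $U_0$ with $h_c'>0$ and
\begin{equation}\label{eq:exact}
h_c(\gamma_c(x))=\partial U_0/\partial x_c\qquad\text{for all }c .
\end{equation}
Then \eqref{eq:pot} holds with the constant weights $f_c(g,\cdot)=h_c'(g)$ and $U=U_0-\sum_ch_c(g_0)x_c$. Note also that $V$ does not involve $\pi_c$. The slowing of low-priority classes by AIFS affects only the rate at which $V$ decreases.
\end{remark}

\section{Asymptotic Validation under Service Differentiation}\label{sec:aifs}

\subsection{Main Results}

We return to the channel \eqref{eq:channel}. The first result needs no assumption on the offsets. It is proved in Appendix~\ref{app:local}.

\begin{theorem}[Local Stability]\label{th:local}
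If every class satisfies \eqref{eq:conv}, then $\phi^*$ is locally exponentially stable, for any number of classes and any AIFS offsets.
\end{theorem}

Before the global result, we prepare the weight that handles a large AIFS difference. Suppose that one class $\rmH$ has offset $0$ and all others have offset $\Delta\ge1$. Write $y=x_\rmH$, $X=\sum_cx_c$, $T=T_0$ and $\tau=T_\Delta$. Then
\begin{equation}\label{eq:two}
\tau=\frac1{1-\e^{-X}},\qquad
T=\sum_{i<\Delta}\e^{-iy}+\e^{-\Delta y}\tau,\qquad 1<\tau\le T .
\end{equation}
The last inequality holds because $X\ge y$ gives $\tau(1-\e^{-y})\le1$. Solving \eqref{eq:two} for $\tau$, we define for each $T>1$
\[
\tau_T(y)=\e^{\Delta y}\Big(T-\sum_{i<\Delta}\e^{-iy}\Big),\qquad
J_T=\{y\ge0:1\le\tau_T(y)\le T\},\qquad
\omega_T(y)=\e^{-\Delta y}\big(\tau_T(y)+\Delta\big).
\]

\begin{lem}[The AIFS Weight Is Admissible]\label{lem:weight}
For all $\Delta\ge1$ and $T>1$, the set $J_T$ is a compact interval whose endpoints depend continuously on $T$, and
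\[
\max_{J_T}\omega_T\le\frac{2T}{T+1}\,\min_{J_T}\omega_T .
\]
\end{lem}
\begin{IEEEproof}
Differentiation gives $\tau_T'=\Delta(\tau_T+A)$, where
\[
A(y)=\sum_{j=1}^{\Delta-1}\Big(1-\frac j\Delta\Big)\e^{jy}\ge\frac{\Delta-1}2 .
\]
So $\tau_T$ is increasing wherever it is positive, and $J_T$ is an interval. Its right endpoint is $-\ln(1-1/T)$. Its left endpoint is the root of $\sum_{i=0}^{\Delta}\e^{-iy}=T$ if $T<\Delta+1$, and $0$ otherwise. Both are continuous in $T$. Using $\tau=\tau_T(y)\in[1,T]$ as the variable on $J_T$, we find
\[
\frac{\mathrm d\ln\omega_T}{\mathrm d\tau}=\frac1{\tau+\Delta}-\frac1{\tau+A}.
\]
Let $y_1<y_2$ lie in $J_T$, and note that $\frac{2T}{T+1}=1+\frac{T-1}{T+1}$. In one direction,
\[
\ln\frac{\omega_T(y_1)}{\omega_T(y_2)}
\le\int_1^T\Big(\frac1{\tau+(\Delta-1)/2}-\frac1{\tau+\Delta}\Big)\ud\tau
=\ln\Big(1+\frac{T-1}{T+\Delta}\Big)\le\ln\frac{2T}{T+1}.
\]
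In the other direction, if $T\le\Delta$, then
\[
\ln\frac{\omega_T(y_2)}{\omega_T(y_1)}\le\int_1^T\frac{\mathrm d\tau}{\tau+\Delta}
=\ln\Big(1+\frac{T-1}{\Delta+1}\Big)\le\ln\frac{2T}{T+1}.
\]
If $T>\Delta$, then on $J_T$ we have $\e^{-jy}\ge(1-1/T)^j\ge1-j/\Delta$. Hence $A\le\Delta-1$ and $\omega_T(y_2)\le\omega_T(y_1)$.
\end{IEEEproof}

\begin{theorem}[Global Stability at Every Load]\label{th:global}
Suppose that every class satisfies \eqref{eq:conv} and that one of the following holds:
\begin{itemize}
\item[(a)] $\Delta_c\in\{0,1\}$ for all $c$;
\item[(b)] one class has offset $0$ and satisfies \eqref{eq:doub}, and all other classes have a common offset $\Delta\ge1$;
\item[(c)] $K_c\le1$ for all $c$.
\end{itemize}
Then $\phi^*$ is stable, and every solution of \eqref{eq:ode} in $\cS$ converges to it exponentially fast.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:local}, it suffices to prove convergence. In cases (a) and (b) this follows from Theorem~\ref{th:lyap} and Lemma~\ref{lem:channel} once we find a potential.

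\smallskip\noindent\emph{Case (a).} Here $T_1=1/(1-\e^{-X_1})$ and $T_0-1=\e^{-X_0}T_1$. Therefore
\[
\ln\gamma_c=\ln(1-\e^{-X_1})\quad\text{if }\Delta_c=1,\qquad\quad
\ln\frac{\gamma_c}{1-\gamma_c}=X_0+\ln(1-\e^{-X_1})\quad\text{if }\Delta_c=0 .
\]
This is \eqref{eq:exact} with $U_0=\frac12X_0^2+\int_1^{X_1}\ln(1-\e^{-s})\ud s$.

\smallskip\noindent\emph{Case (b).} Let $h(g)=-\ln(\Delta+1/g)$, and give every low-priority class the constant weight $h'(g)>0$. For class $\rmH$ and $g\in(0,1)$ put
\[
f_\rmH(g,y)=\frac{T^2}{\omega_T(\hat y)},\qquad T=\frac1g,
\]
where $\hat y$ is the point of $J_T$ nearest to $y$. By Lemma~\ref{lem:weight}, $f_\rmH$ is continuous and satisfies \eqref{eq:adm}, since $2T/(T+1)=2/(1+g)$.

Regard $\gamma_\rmH=1/T$ as a function of $(y,X)$ on $0<y\le X$, and set $\Psi(y,X)=\int_{g_0}^{\gamma_\rmH}f_\rmH(g,y)\ud g$. By \eqref{eq:two}, at the level $g=\gamma_\rmH$ we have $y\in J_T$ and $\tau_T(y)=\tau$. Hence
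\[
\frac{\partial\Psi}{\partial X}
=\frac{T^2}{\e^{-\Delta y}(\tau+\Delta)}\cdot\Big(-\frac{\e^{-\Delta y}}{T^2}\frac{\mathrm d\tau}{\mathrm dX}\Big)
=\frac{\mathrm d}{\mathrm dX}\,h(1-\e^{-X}).
\]
Thus $\Psi(y,X)=h(1-\e^{-X})+\psi(y)$ for a continuous function $\psi$. Define
\[
U=\int_1^Xh(1-\e^{-s})\ud s+\int_1^y\psi(s)\ud s-h(g_0)(X-y).
\]
Then $\partial U/\partial x_\rmH=\Psi$, and $\partial U/\partial x_c=h(\gamma_c)-h(g_0)$ for $c\ne\rmH$. This is \eqref{eq:pot}.

\smallskip\noindent\emph{Case (c).} A class with $K_c=0$ is constant. A class with $K_c=1$ is determined by $x_c$, and \eqref{eq:ode} reads
\[
\dot x=\pi\big(\sigma q_0q_1-(q_1+\gamma d_1)x\big)
=-\pi\big((q_1+\gamma d_1)(x-x^*)+d_1x^*(\gamma-\gamma^*)\big),
\]
where stars refer to $\phi^*$. Let $Q=\sum_{c:K_c=1}(x_c-x_c^*)^2/(2d_1^cx_c^*\gamma_c^*)$. By \eqref{eq:id2},
\[
\dot Q\le-\sum_{c:K_c=1}\frac{\pi_cq_1^c}{d_1^cx_c^*\gamma_c^*}(x_c-x_c^*)^2 .
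\]
Each $\pi_c$ is bounded away from zero on $\cS$, so $Q\to0$.
\end{IEEEproof}

\subsection{Decoupling and Finite Retry Limits}

\begin{cor}[Stationary Decoupling]\label{cor:dec}
Under the assumptions of Theorem~\ref{th:global}, the stationary occupancy measure converges in probability to $\phi^*$ as $N\to\infty$. The stages of any fixed number of nodes become independent, and a class-$c$ node is in stage $k$ with limiting probability $\phi_k^{*c}/\sigma_c$.
\end{cor}
\begin{IEEEproof}
The stationary laws are tight, and their limits are invariant under \eqref{eq:ode}. By Theorem~\ref{th:global}, the only invariant law is the point mass at $\phi^*$.

For $N>\max_cq_0^c$, the state with all nodes in stage $0$ and slot index $0$ can be reached from every state. The stationary law is therefore unique, and hence exchangeable within each class. Given the occupancy measure, the stages of the chosen nodes are samples without replacement from their classes. Their joint law thus tends to the stated product.
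\end{IEEEproof}

The model with \emph{retry limit} $R>\max_cK_c$ has stages $0,\dots,R$, with $q_k^c=q^c_{K_c}$ for $k\ge K_c$, and a collision in stage $R$ leads to stage $0$. For two classes, its ODE is exactly the extended ODE of \cite{CLJ} with these rates. The next result is proved in Appendix~\ref{app:retry}.

\begin{cor}[Large Retry Limits]\label{cor:retry}
Under the assumptions of Theorem~\ref{th:global} there is an $R_0$, depending on the rates, fractions and offsets, such that for every retry limit $R\ge R_0$ all solutions of the ODE converge to a single equilibrium.
\end{cor}

We do not estimate $R_0$, and we do not claim that it is as small as the retry limit of the standard.

\section{Selected Examples}\label{sec:examples}

\subsection{Example 1: The Default Access Categories}

A window of $w$ slots corresponds to the scaled rate $2N/w$. The default EDCA parameters for OFDM stations give the following classes, all of which satisfy \eqref{eq:doub}.
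\begin{center}
\begin{tabular}{lccc}
\hline
Category & Windows & $K_c$ & AIFS number\\
\hline
Voice & $4,8$ & $1$ & $2$\\
Video & $8,16$ & $1$ & $2$\\
Best effort & $16,\dots,1024$ & $6$ & $3$\\
Background & $16,\dots,1024$ & $6$ & $7$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{th:global}(a) covers every mixture of voice, video and best effort nodes. Theorem~\ref{th:global}(b) covers background nodes together with any one other category. For background nodes with two or three other categories, we obtain uniqueness and local stability only.

These conclusions do not come from contraction of the FPE. For best effort nodes alone with $q_0=4\ln2$, or about $22$ nodes, the fixed point is $\gamma=1/2$. There $\zeta_6=4b_0$ and $\zeta_6'=21b_0$, so the map $\gamma\mapsto1-\e^{-1/\zeta_6(\gamma)}$ has slope $-\frac{21}8\ln2\approx-1.82$. The fixed point repels the plain iteration, although it attracts every solution of the ODE.

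\subsection{Example 2: Symmetric Interference}

Theorem~\ref{th:lyap} is not confined to one cell. Consider slotted random access without carrier sensing, in which
\[
\pi_c=1,\qquad\gamma_c=1-\exp\Big(-\sum_{c'}a_{cc'}x_{c'}\Big)
\]
for a symmetric nonnegative matrix $(a_{cc'})$ with positive diagonal. Then \eqref{eq:exact} holds with $h_c(g)=-\ln(1-g)$ and $U_0=\frac12\sum_{c,c'}a_{cc'}x_cx_{c'}$. So under \eqref{eq:conv}, on every interference graph and at every load, each solution of \eqref{eq:ode} approaches the set of equilibria. Uniqueness is not asserted here, but limit cycles are impossible.

\section{Concluding Remarks with a Conjecture}\label{sec:conclusion}

Inter-class coupling was the obstacle to validating the FPE under service differentiation. For convex attempt rates without a retry limit, Lemma~\ref{lem:var} removes it, because it describes how a class responds to an arbitrary collision process. What remains is a property of the channel. We verified that property for an AIFS difference of one slot, and for any difference when the high-priority level holds a single doubling class. Two classes with binary exponential backoff and unlimited retries therefore decouple at every load.

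We conjecture that \eqref{eq:ode} is globally stable for every set of AIFS offsets when all classes use binary exponential backoff. Theorem~\ref{th:local} proves the local statement, and Theorem~\ref{th:global}(c) proves it for two windows per class. Small retry limits also remain open, including the conjecture of \cite{CLJ}. Discarded packets add a term to \eqref{eq:v} that breaks the sign pattern used in Step~1 of Lemma~\ref{lem:var}.

\appendices

\section{Proof of Theorem \ref{th:local}}\label{app:local}

All coefficients below are evaluated at $\phi^*$, and $\delta$ denotes a first-order perturbation, possibly complex. Linearizing \eqref{eq:id1} gives $(\pi_c/\gamma_c)\,\delta\gamma_c=\sum_{i\ge\Delta_c}a_i\,\delta X_i$ with $a_i=S_{i+1}T_{i+1}/T_0>0$. Hence
\begin{equation}\label{eq:herm}
\sum_c\frac{\pi_c}{\gamma_c}\,\overline{\delta x_c}\,\delta\gamma_c=\sum_{i\ge0}a_i|\delta X_i|^2\in[0,\infty).
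\end{equation}

A class with $K_c=0$ has no dynamics, and $\delta x_c=0$. For any other class take $g=\gamma_c^*$. The increments $n=(n_1,\dots,n_K)^{\mathsf T}$ are affine coordinates that vanish at equilibrium. By \eqref{eq:v}, the linearized dynamics are
\[
\dot n=\pi(Mn+s\,\delta\gamma),\qquad\delta x=-\mathbf 1^{\mathsf T}n,
\]
where $(Mn)_j=v_j(g)-v_{j-1}(g)$ and $s_j=p_{j-1}-p_j$. At equilibrium $p_j>0$ for $j<K$, so $s_j>0$ by \eqref{eq:rp}.

By \eqref{eq:frozen}, the off-diagonal entries of row $j$ of $M$ are $(w_j-w_{j-1})\rho_k$ for $k>j$, $w_{j-1}D_j\lambda_{j-1}$ for $k=j-1$, and zero otherwise. All are nonnegative. Also $\mathbf 1^{\mathsf T}Mn=-v_0(g)$, so column $k$ sums to $-w_0\rho_k<0$. Thus $\e^{tM}$ is nonnegative and decays exponentially, and
\[
\kappa_c(t)=\pi\,\mathbf 1^{\mathsf T}\e^{\pi tM}s
\]
is positive, strictly decreasing and integrable. Let $\hat\kappa_c$ be its Laplace transform. Then $\hat\kappa_c(z)>0$ for real $z\ge0$. For $z=\mu+\mathrm i\nu$ with $\mu\ge0$ and $\nu>0$,
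\[
\operatorname{Im}\hat\kappa_c(z)=-\int_0^\infty\e^{-\mu t}\kappa_c(t)\sin(\nu t)\ud t<0,
\]
as one sees by pairing consecutive half-periods.

Suppose that the full linearization has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. By conjugation we may assume $\operatorname{Im}z\ge0$. In each class with $K_c\ge1$, the eigenvector satisfies $n=(z-\pi M)^{-1}\pi s\,\delta\gamma_c$, so $\delta x_c=-\hat\kappa_c(z)\,\delta\gamma_c$. Conjugating \eqref{eq:herm} shows that
\[
\sum_{c:K_c\ge1}\frac{\pi_c}{\gamma_c}\,\hat\kappa_c(z)\,|\delta\gamma_c|^2
\]
is real and nonpositive. The signs found above force $\delta\gamma_c=0$ for all these classes. The eigenvector is then zero, a contradiction. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:retry}}\label{app:retry}

Constants $C$ do not depend on $R$ or on the solution. Let $y^c_k$ be the attempt rate from stage $k$ of class $c$ in the model with retry limit $R$. Then
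\begin{equation}\label{eq:tail}
\dot y^c_k=\pi_cq^c_k\,(\gamma_cy^c_{k-1}-y^c_k),\qquad1\le k\le R .
\end{equation}
Merge the stages $K_c,\dots,R$, which does not change $x_c$. The merged state $\phi\in\cS$ satisfies $\dot\phi=G(\phi)+\xi$. Here $G$ is the vector field of \eqref{eq:ode}, and $\xi$ moves class-$c$ mass from stage $K_c$ to stage $0$ at rate $\pi_c\gamma_cy_R^c$. Classes with $K_c=0$ do not contribute to $\xi$.

On $\cS$ we have $\gamma_c\le g_1<1$, and $\pi_c$ is bounded away from zero. So \eqref{eq:tail} gives $\limsup_t|\xi|\le Cg_1^R$. By Theorem~\ref{th:global} and compactness, for each $\eta>0$ there is a time $t_\eta$ after which all solutions of \eqref{eq:ode} are within $\eta$ of $\phi^*$. Gronwall's inequality on $[t-t_\eta,t]$ then shows that, for all large $R$, every solution satisfies
\begin{equation}\label{eq:near}
\limsup_t|\phi(t)-\phi^*|\le2\eta .
\end{equation}

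The model with retry limit has an equilibrium by Brouwer's theorem. Mark it by $\circ$. It also satisfies \eqref{eq:near}, and $y_k^{\circ}\le Cg_1^k$. Put $\ell=\limsup_t|\phi(t)-\phi^\circ|$. For a class with $K_c\ge1$, put $\ell_k=\limsup_t|y_k-y_k^\circ|$. Then $\ell_0\le C\ell$. The bracket in \eqref{eq:tail} equals
\[
\gamma(y_{k-1}-y_{k-1}^\circ)+(\gamma-\gamma^\circ)y_{k-1}^\circ-(y_k-y_k^\circ),
\]
so $\ell_k\le g_1\ell_{k-1}+Cg_1^k\ell$. Hence $\ell_R\le CRg_1^R\ell$ and $\limsup_t|\xi-\xi^\circ|\le CRg_1^R\ell$.

The difference $\phi-\phi^\circ$ solves a linear equation with forcing $\xi-\xi^\circ$, whose matrix is eventually within $C\eta$ of the Jacobian of $G$ at $\phi^*$. That Jacobian is stable by Appendix~\ref{app:local}. Variation of constants gives
\[
\ell\le C(\eta+Rg_1^R)\,\ell,
\]
with $C$ independent of $\eta$. Choosing first $\eta$ small and then $R$ large forces $\ell=0$, and hence $\ell_k=0$ for all $k$.

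Finally, a class with $K_c=0$ has constant $x_c$. Its stage distribution follows a finite Markov chain whose generator converges to an irreducible one, so it converges to its equilibrium as well. \hfill$\blacksquare$

\end{document}
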